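\documentclass[11pt,oneside]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition} \newtheorem{defn}{Definition}
\theoremstyle{plain} \newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}
\theoremstyle{remark} \newtheorem{rmk}[defn]{Remark}

\newcommand{\Abs}[1]{\lVert{#1}\rVert}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}
\newcommand{\rdv}[1]{\mathsf{#1}}
\newcommand{\crit}{\mathrm{C}}
\newcommand{\hull}{\underline{\mathrm{C}}}
\newcommand{\risk}{\mathrm{R}}
\newcommand{\mm}{\mathrm{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\PP}{\mathcal{P}}
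\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\exx}{\mathbf{E}}
\DeclareMathOperator{\prr}{\mathbf{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{The worst-case price of ascent-descent learning\\under convex losses}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ascent-descent methods steer the training losses toward a positive threshold. Flooding asks only that their mean be near the threshold, while soft ascent-descent (SoftAD) asks that they be concentrated there. Which such requirements can be met at test time when parameters far outnumber data? For convex Lipschitz losses with values in $[0,1]$ on a bounded domain, we determine the exact worst-case excess that remains in this regime, for every continuous criterion of the loss distribution. It is zero if and only if the criterion is monotone. If the learner is given a starting point of maximal loss, it is zero if and only if the monotone hull of the criterion is locally constant wherever the two differ. Flooding satisfies this second condition, and no criterion whose minimizers are a proper subset of Flooding's does. Criteria that fail it, including SoftAD, need a sample size linear in the dimension. The two full-batch algorithms also separate. On smooth, Lipschitz, convex losses, with $n$ data points, step size $n^{-1/2}$ and a start above the threshold, Flooding has a vanishing loss generalization gap over any horizon (step size times iterations) that is $o(\sqrt{n})$. SoftAD can have a constant gap at a horizon of order $\log n$, and this order is sharp.
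\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A learning objective expresses a preference between loss distributions. The usual objectives are monotone: making every loss smaller never makes a candidate look worse. Ascent-descent methods give up this property on purpose. The Flooding method of \citet{ishida2020} reverses the gradient whenever the average training loss falls below a threshold $\theta$. \citet{holland2023} hypothesized that a condition on the mean alone is too weak to give good generalization in terms of losses. Their SoftAD method pushes each individual loss toward $\theta$, and in their experiments it had smaller loss generalization gaps than Flooding.

The guarantees in that work concern stationarity. They do not say whether losses concentrated during training stay concentrated at test time, or whether any algorithm could make them do so. General bounds for functions of the loss distribution do exist \citep{lee2020,leqi2022}, but they rest on uniform convergence, which can fail when there are more parameters than data points.

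The standard setting for studying learning without uniform convergence is that of convex Lipschitz losses. There, the expected loss can be minimized from a sample whose size does not depend on the dimension, although uniform convergence needs a sample at least linear in the dimension \citep{shalev2010,feldman2016}. What becomes of this fact when the objective can reward a larger loss? Does it matter whether we target the mean or the whole distribution?

In this work, we answer these questions for all continuous criteria at once. We give an exact formula for the worst-case excess that no learner can remove in high dimensions, which we call the price of ascent, and we classify the criteria whose price is zero. Given a starting point of maximal loss, the dividing line runs between Flooding and SoftAD. The mean test loss can be set to $\theta$ in any dimension, but no further condition on the distribution can be added. We then turn from objectives to algorithms. We show that full-batch SoftAD can memorize its sample within a logarithmic training horizon even on smooth convex losses, where gradient descent and small-step Flooding need a polynomial horizon to overfit. All of these are worst-case results.

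Notation is set up in \S\ref{sec:bg}. The formula and the classification are in \S\ref{sec:price}, with consequences for Flooding and SoftAD in \S\ref{sec:compare}. Training dynamics are treated in \S\ref{sec:dynamics}, and limitations in \S\ref{sec:conclusion}. The appendix contains bibliographic notes and all proofs.

\section{Background}\label{sec:bg}

Let $\ell(w;z)$ be the loss of a candidate $w \in \WW \subseteq \RR^{d}$ on a data point $z \in \ZZ$. The test point $\rdv{Z}$ and the training points $\rdv{Z}_{1},\ldots,\rdv{Z}_{n}$ are independent, with unknown distribution $\mu$. We write
\begin{align*}
\risk_{\mu}(w) := \exx_{\mu}\ell(w;\rdv{Z}), \qquad
\rdv{R}_{n}(w) := \frac{1}{n}\sum_{i=1}^{n}\ell(w;\rdv{Z}_{i}), \qquad
\Delta_{n}(w) := \risk_{\mu}(w)-\rdv{R}_{n}(w),
\end{align*}
and call $\Delta_{n}$ the \emph{loss generalization gap}. Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. The threshold $\theta \in (0,1)$ is fixed throughout.

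\subsection{Flooding and soft ascent-descent}

Put $\rho(x) := \sqrt{x^{2}+1}-1$ and $\phi := \rho^{\prime}$. With step size $\alpha>0$, the full-batch Flooding and SoftAD updates are, respectively,
\begin{align}
\label{eqn:flood}
w_{t+1} & = w_{t}-\alpha\sign(\rdv{R}_{n}(w_{t})-\theta)\nabla\rdv{R}_{n}(w_{t}),\\
\label{eqn:softad}
w_{t+1} & = w_{t}-\frac{\alpha}{n}\sum_{i=1}^{n}\phi(\ell(w_{t};\rdv{Z}_{i})-\theta)\nabla\ell(w_{t};\rdv{Z}_{i}),
\end{align}
where $\sign(0):=0$. Up to an additive constant, the corresponding test-time objectives are the first two of the following functions of a random loss $\rdv{X}$:
\begin{align*}
\crit_{\textup{F}}(\rdv{X}) := \abs{\exx\rdv{X}-\theta}, \qquad
\crit_{\textup{S}}(\rdv{X}) := \exx\rho(\rdv{X}-\theta), \qquad
\crit_{b}(\rdv{X}) := \exx\Bigl|\frac{1}{b}\sum_{i=1}^{b}\rdv{X}^{(i)}-\theta\Bigr|.
\end{align*}
In the third, the $\rdv{X}^{(i)}$ are independent copies of $\rdv{X}$. It is the objective of Flooding with mini-batches of size $b$, and $b=1$ gives the iFlood objective of \citet{xie2022}.

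\subsection{Criteria and learnability}\label{sec:bg_learn}

Let $\PP$ be the set of probability distributions on $[0,1]$. The Wasserstein distance $W_{1}$ is the $L^{1}$ distance between quantile functions, and it makes $\PP$ a compact metric space. We write $P \preceq Q$ when the quantile function of $P$ lies below that of $Q$.

A \emph{criterion} is any continuous map $\crit:\PP\to\RR$. We apply criteria to random variables through their distributions. We fix a concave, non-decreasing modulus of continuity $\omega$ for $\crit$, so that $\abs{\crit(\rdv{X})-\crit(\rdv{Y})}\leq\omega(\exx\abs{\rdv{X}-\rdv{Y}})$ and $\omega(r)\to 0$ as $r\to 0$. The criterion is \emph{monotone} if $P\preceq Q$ implies $\crit(P)\leq\crit(Q)$. Its \emph{monotone hull} is
\begin{align*}
\hull(P) := \min\{\crit(Q): Q\succeq P\},
\end{align*}
the best value available if losses could be raised at will.

A \emph{$(d,L)$-problem}, with $L\geq 1$, consists of a compact convex set $\WW\subset\RR^{d}$ of diameter at most $2$, a measurable space $\ZZ$, and a loss $\ell:\WW\times\ZZ\to[0,1]$ that is convex and $L$-Lipschitz in $w$ and measurable in $z$. A learner knows the problem and the criterion. It maps the sample, possibly at random, to a point $\widehat{w}\in\WW$. Writing $\crit_{\mu}(w):=\crit(\ell(w;\rdv{Z}))$, the minimax excess is
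\begin{align}\label{eqn:minimax}
\mm(n,d,L) := \sup_{(d,L)\text{-problems}}\ \inf_{\text{learners}}\ \sup_{\mu}\ \Bigl[\exx\crit_{\mu}(\widehat{w})-\min_{w\in\WW}\crit_{\mu}(w)\Bigr].
\end{align}

Ascent-descent methods normally start from a poor model. For example, a classifier with zero weights has the same cross-entropy loss on every data point. To reflect this, we call a problem \emph{anchored at level $a\in(0,1]$} if there is a point $w_{0}\in\WW$ with $\ell(w_{0};z)=a$ for all $z$. We write $\mm_{a}$ for (\ref{eqn:minimax}) with the supremum restricted to such problems.

We call $\crit$ \emph{learnable} if $\sup_{d}\mm(n,d,L)\to 0$ as $n\to\infty$ for every $L$. We call it \emph{learnable from level $a$} if the same holds for $\mm_{a}$. Thus learnability always refers to a sample size that does not depend on the dimension.

\section{The price of ascent}\label{sec:price}

Under convex losses, lowering and raising a loss are very different tasks. For an unknown comparator, a learner can produce a list, of size independent of $d$, that contains a point whose losses are essentially no larger than the comparator's. It can also search the segment from its starting point to any point on the list. We show that in the worst case it can do nothing more. The next definition describes what the learner may find along such a segment.

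\begin{defn}[Ramps and prices]\label{defn:price}
A \emph{ramp} is a family $(\rdv{X}_{s})_{0\leq s\leq 1}$ of $[0,1]$-valued random variables whose paths $s\mapsto\rdv{X}_{s}$ are convex and have a common finite Lipschitz constant. The \emph{price of ascent} and its anchored version are
\begin{align*}
\Gamma(\crit) := \max_{P\in\PP}\bigl[\crit(P)-\hull(P)\bigr], \qquad
\Gamma_{a}(\crit) := \sup_{\text{ramps with }\rdv{X}_{0}=a}\Bigl[\min_{0\leq s\leq 1}\crit(\rdv{X}_{s})-\hull(\rdv{X}_{1})\Bigr].
\end{align*}
\end{defn}

If the condition $\rdv{X}_{0}=a$ is dropped, the second supremum equals $\Gamma(\crit)$ and is attained by a constant ramp. In particular, $0\leq\Gamma_{a}\leq\Gamma$.

\begin{thm}[Exact price]\label{thm:price}
For every criterion $\crit$, the following statements hold.
\begin{enumerate}
\item[\textup{(i)}] For all $d$, $L$ and $n\geq 4$, we have $\mm(n,d,L)\leq\Gamma(\crit)+4\omega(3Ln^{-1/4})$.
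\item[\textup{(ii)}] For each $g<\Gamma(\crit)$, there are $L$ and $\kappa$ such that $\mm(n,d,L)\geq g$ whenever $d\geq\kappa n$. The losses in this bound can be taken to be $L$-smooth.
\item[\textup{(iii)}] For each $L$, we have $\mm(n,d,L)\to 0$ as $d/n\to 0$.
\end{enumerate}
In particular, $\sup_{L}\limsup_{n}\sup_{d}\mm(n,d,L)=\Gamma(\crit)$. For each $a\in(0,1]$, all of these statements also hold with $(\mm_{a},\Gamma_{a})$ in place of $(\mm,\Gamma)$.
\end{thm}

Consequently, any excess larger than the price can be achieved with a sample size independent of $d$. Any smaller positive excess has sample complexity of order $d$ once $L$ is large enough. The next result identifies when the price is zero.

\begin{thm}[Classification]\label{thm:class}
Let $\crit$ be a criterion.
\begin{enumerate}
\item[\textup{(i)}] $\crit$ is learnable if and only if it is monotone.
\item[\textup{(ii)}] $\crit$ is learnable from level $1$ if and only if $\hull$ is locally constant on the open set $\{P\in\PP:\crit(P)>\hull(P)\}$.
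\end{enumerate}
\end{thm}

Part (ii) says that a criterion may depart from its monotone hull only on a plateau of that hull. For Flooding, the hull is $(\exx\rdv{X}-\theta)_{+}$. The criterion departs from it only when $\exx\rdv{X}<\theta$, and there the hull is zero. For SoftAD, the hull is $\exx\rho((\rdv{X}-\theta)_{+})$, and the condition fails at every distribution with mass on both sides of $\theta$. These are exactly the distributions at which SoftAD combines ascent on some points with descent on others.

\begin{rmk}[Variance penalties]
The results also apply to criteria without a threshold. The derivative of $\exx\rdv{X}+\lambda\operatorname{var}(\rdv{X})$ in a direction $\rdv{D}\geq 0$ is $\exx[\rdv{D}(1+2\lambda(\rdv{X}-\exx\rdv{X}))]$. For $\lambda\geq 0$, this criterion is therefore monotone on $\PP$, and hence learnable, exactly when $\lambda\leq 1/2$.
\end{rmk}

\subsection{Comparison of Flooding and SoftAD}\label{sec:compare}

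We now evaluate the price for the criteria of \S\ref{sec:bg}, starting from above the threshold.

\begin{cor}[Prices of ascent-descent criteria]\label{cor:prices}
For $\theta<a\leq 1$, there is a constant $c>0$, depending only on $\theta$ and $a$, such that
\begin{align*}
\Gamma_{a}(\crit_{\textup{F}})=0, \qquad
\Gamma_{a}(\crit_{\textup{S}})=\min\{\rho(\theta),\rho(a-\theta)\}, \qquad
\frac{c}{\sqrt{b}}\leq\Gamma_{a}(\crit_{b})\leq\frac{1}{2\sqrt{b}} \quad (b\geq 1).
\end{align*}
\end{cor}

When $a\leq 2\theta$, the price for SoftAD equals the value of the criterion at the starting point. In the worst case, the data are then of no help at all. One might hope to avoid this by asking for something between the mean condition and full concentration. The next result rules that out.

\begin{cor}[The Flooding requirement cannot be strengthened]\label{cor:maximal}
Suppose that $\crit$ is learnable from level $1$ and that every minimizer of $\crit$ over $\PP$ has mean $\theta$. Then every distribution in $\PP$ with mean $\theta$ minimizes $\crit$.
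\end{cor}

These results concern the shape of the test loss distribution. A user who cares only about the average loss might still hope that concentrating the training losses keeps $\Delta_{n}$ small. There are problems on which it has the opposite effect for every algorithm. Let
\begin{align*}
\rdv{D}_{n}(w):=\frac{1}{n}\sum_{i=1}^{n}\abs{\ell(w;\rdv{Z}_{i})-\theta}.
\end{align*}
By Jensen's inequality, $\rho(\rdv{D}_{n}(w))$ is at most the empirical SoftAD criterion at $w$.

\begin{prop}[Concentration can force a gap]\label{prop:gap}
Let $c:=\min\{\theta,(1-\theta)/3\}$ and $d\geq 200n$. There is a $(d,L)$-problem anchored at level $1$, with $L$-smooth losses and $L$ an absolute constant, and a finite family of data distributions with the following properties.
\begin{enumerate}
\item[\textup{(i)}] For each $\mu$ in the family, some candidate has loss $\theta$ almost surely.
\item[\textup{(ii)}] One fixed candidate $w$ has $\risk_{\mu}(w)=\theta$ and $\exx\abs{\Delta_{n}(w)}\leq 1/(2\sqrt{n})$ for all $\mu$ in the family.
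\item[\textup{(iii)}] For every learner there is a $\mu$ in the family under which, with probability at least $1-2e^{-n/8}$,
\begin{align*}
\Delta_{n}(\widehat{w})\geq\frac{c}{4}-6\rdv{D}_{n}(\widehat{w}).
\end{align*}
\end{enumerate}
\end{prop}

\section{Comparison of training dynamics}\label{sec:dynamics}

A bad minimizer matters little if gradient updates take too long to find it. We therefore ask how quickly (\ref{eqn:flood}) and (\ref{eqn:softad}) can overfit, measured by the \emph{horizon} $\alpha T$ of a run with $T$ steps. In this section $\WW=\RR^{d}$, there is no projection, and $w_{0}=0$. We call a non-negative loss \emph{$L$-regular} if, for every $z$, the function $\ell(\cdot\,;z)$ is convex, $L$-Lipschitz and $L$-smooth on $\RR^{d}$, and $\ell(0;z)\leq 1$.

\begin{prop}[Upper bounds on the gap]\label{prop:upper}
Let the loss be $L$-regular and let $\alpha\leq 1/(10L)$. For any $d$ and $\mu$, the Flooding iterates (\ref{eqn:flood}) satisfy
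\begin{align}\label{eqn:upper_flood}
\exx\Bigl[\mathbf{1}\{\rdv{R}_{n}(0)\geq\theta\}\max_{t\leq T}\abs{\Delta_{n}(w_{t})}\Bigr]\leq\frac{1+3L^{2}\alpha T}{\sqrt{n}}+8L^{2}\alpha+12L^{3}\alpha^{2}T,
\end{align}
and the SoftAD iterates (\ref{eqn:softad}) satisfy
\begin{align}\label{eqn:upper_softad}
\exx\max_{t\leq T}\abs{\Delta_{n}(w_{t})}\leq\frac{1+3L^{2}\alpha T\,e^{(L^{2}+L)\alpha T}}{\sqrt{n}}.
\end{align}
\end{prop}

With $\alpha=n^{-1/2}$, the Flooding bound vanishes at every horizon that is $o(\sqrt{n})$. The SoftAD bound vanishes only up to a small multiple of $\log n$. Our last theorem shows that this logarithm is the correct order.

\begin{thm}[Overfitting at a logarithmic horizon]\label{thm:fast}
There are absolute constants $L$ and $n_{0}$, and constants $c_{\theta},K_{\theta}>0$ depending only on $\theta$, with the following property. For each $n\geq n_{0}$, there are an $L$-regular loss in dimension $O(n^{2}\log n)$ and a distribution $\mu$ such that, with probability at least $0.99$:
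\begin{enumerate}
\item[\textup{(i)}] $\rdv{R}_{n}(w)>\theta$ for all $w$, so that Flooding coincides with gradient descent;
\item[\textup{(ii)}] for every step size $\alpha\leq 1/(10L)$, the SoftAD iterates satisfy $\Delta_{n}(w_{t})\geq c_{\theta}$ for all $t$ with $\alpha t\geq K_{\theta}\log n$.
\end{enumerate}
\end{thm}

\begin{rmk}[The mechanism]
An ascent step on a convex loss can push nearby trajectories apart. In Flooding, ascent and descent act on the same function and cancel to first order. In SoftAD, ascent on the easy points can continue while the average loss remains above $\theta$.

Amplifying the first gradient is not enough to overfit, because its direction barely depends on any one data point. Our construction stores that weak dependence in the phases of complex coordinates. It then passes them through $O(\log n)$ stages, each of which doubles every phase in constant time. The outputs for different samples are almost orthogonal, so a convex Lipschitz loss can tell training points from test points.
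\end{rmk}

\section{Limitations and concluding remarks}\label{sec:conclusion}

For convex losses, we have determined which continuous requirements on the test loss distribution can be met with a sample size independent of the dimension. From a starting point of maximal loss, the mean can be placed at a threshold, and this requirement cannot be tightened. Concentration of the training losses does not by itself protect against a loss generalization gap, and on some problems it forces one.

Our lower bounds use constructed losses, so they do not conflict with the experiments of \citet{holland2023}. They show that an explanation of those experiments must use more than smoothness, convexity and concentration. For example, with bounded linear predictors and a Lipschitz margin loss, the usual contraction inequality makes the SoftAD criterion learnable in any dimension. Three further limitations remain. The learner in Theorem \ref{thm:price}(i) takes time exponential in $\sqrt{n}$, and we have not optimized its rate. For anchors below level $1$ we have the exact price, but no local test like Theorem \ref{thm:class}(ii). Finally, \S\ref{sec:dynamics} covers only full-batch updates.

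\appendix

\section{Bibliographic notes}

\subsection{Criteria beyond the expected loss}

\citet{lee2020} prove uniform bounds for optimized certainty equivalents, and \citet{leqi2022} do so for a large class of functions of the loss distribution. Theorem \ref{thm:price}(iii) is a standard bound of this type, included to show that linear dependence on $d$ is the right order. Dimension-free guarantees for convex, monotone criteria such as CVaR are available through stochastic gradient methods \citep{levy2020}. \citet{holland2024} contrasts monotone and non-monotone criteria in terms of their population minimizers. The monotone hull is a known object in mathematical finance \citep{filipovic2007,maccheroni2009}. We are not aware of earlier work that links it to a minimax excess or gives the classification in Theorem \ref{thm:class}.

\subsection{Learning without uniform convergence}

The separation between learnability and uniform convergence for convex losses is due to \citet{shalev2010}. \citet{feldman2016} and \citet{carmon2023} determined the sample complexity of arbitrary empirical risk minimizers, up to logarithms. The convex bumps on a spherical code in \S\ref{sec:pf_lower} are Feldman's construction. For the expected loss, such bumps mislead some learners and are avoided by others. We use them to hide the optimum from every learner. Enumerating the update patterns of an online algorithm, as in \S\ref{sec:pf_upper}, follows \citet{bendavid2009}. Building a list on one sample and selecting from it on another is the approach of \citet{hopkins2022}.

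\subsection{Stability of gradient methods}

\citet{hardt2016} bound the gap for smooth convex losses using non-expansiveness. Comparison with the population trajectory, as in Proposition \ref{prop:upper}, is used by \citet{amir2022}. The cancellation between consecutive Flooding steps was noted by \citet{karakida2023}. For non-smooth convex losses, \citet{amir2021}, \citet{schliserman2024} and \citet{livni2024} show that gradient descent can overfit, and the idea of encoding the sample in the iterates appears in that line of work. Theorem \ref{thm:fast} needs a different encoder, since its losses are smooth and its horizon is logarithmic.

\section{Technical appendix}

\subsection{Upper bounds in Theorem \ref{thm:price}}\label{sec:pf_upper}

The hull is monotone and satisfies $\hull\leq\crit$. For $[0,1]$-valued $\rdv{X}$ and $\rdv{Y}$ on a common probability space,
\begin{align}\label{eqn:hull}
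\hull(\rdv{X})\leq\crit(\max\{\rdv{X},\rdv{Y}\})\leq\crit(\rdv{Y})+\omega\bigl(\exx(\rdv{X}-\rdv{Y})_{+}\bigr).
\end{align}
Take $\rdv{X}$ to be the quantile function of $P^{\prime}$, and $\rdv{Y}$ that of a distribution attaining $\hull(P)$. This gives $\hull(P^{\prime})\leq\hull(P)+\omega(W_{1}(P,P^{\prime}))$, so $\hull$ also has modulus $\omega$.

\begin{lem}[Selection]\label{lem:select}
From $J$ fixed candidates, choose one that minimizes $\crit$ of the empirical loss distribution on $m$ independent data points. The expected value of $\crit_{\mu}$ at the chosen candidate exceeds the minimum over the candidates by at most
\begin{align*}
2\omega\left(\frac{1}{2\sqrt{m}}+\sqrt{\frac{\log J}{2m}}\right).
\end{align*}
\end{lem}
\begin{proof}
Let $\rdv{E}_{j}$ be the $W_{1}$ distance between the empirical and true loss distributions of candidate $j$. It equals the integral over $[0,1]$ of the absolute difference of the two distribution functions, so $\exx\rdv{E}_{j}\leq 1/(2\sqrt{m})$. Changing one data point changes $\rdv{E}_{j}$ by at most $1/m$. The bounded differences inequality therefore gives $\exx e^{u(\rdv{E}_{j}-\exx\rdv{E}_{j})}\leq e^{u^{2}/(8m)}$ for all $u$, and so $\exx\max_{j}\rdv{E}_{j}\leq 1/(2\sqrt{m})+\sqrt{\log(J)/(2m)}$. The excess is at most $2\omega(\max_{j}\rdv{E}_{j})$, and $\omega$ is concave.
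\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}(i) and (iii)]
Let $w_{0}$ be the anchor, or any point of $\WW$ in the unanchored case. Let $G$ denote the relevant price, $\Gamma_{a}(\crit)$ or $\Gamma(\crit)$. Fix measurable subgradients $\partial\ell(w;z)$ of norm at most $L$.\footnote{For example, take the subgradient of least norm of the convex extension $w\mapsto\min_{v\in\WW}[\ell(v;z)+L\Abs{w-v}]$.} Put $k:=\lfloor\sqrt{n}\rfloor$ and $\eta:=2/(L\sqrt{k})$. For each pattern $(b_{1},\ldots,b_{k})\in\{0,1\}^{k}$, run
\begin{align*}
v_{1}:=w_{0}, \qquad v_{i+1}:=\Pi_{\WW}[v_{i}-\eta b_{i}\partial\ell(v_{i};\rdv{Z}_{i})],
\end{align*}
where $\Pi_{\WW}$ is projection onto $\WW$, and let $\bar{v}$ be the average of $v_{1},\ldots,v_{k}$. The candidates are the points $(1-s)w_{0}+s\bar{v}$, over all patterns and all $s\in\{1/k,\ldots,1\}$. The learner applies Lemma \ref{lem:select} to them with the remaining $n-k\geq n/2$ data points.

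Let $w^{\ast}$ minimize $\crit_{\mu}$. The function $f(w;z):=(\ell(w;z)-\ell(w^{\ast};z))_{+}$ is convex in $w$ and vanishes at $w^{\ast}$. One pattern satisfies $b_{i}=\mathbf{1}\{f(v_{i};\rdv{Z}_{i})>0\}$ for all $i$. For this pattern,
\begin{align*}
\Abs{v_{i+1}-w^{\ast}}^{2}\leq\Abs{v_{i}-w^{\ast}}^{2}-2\eta f(v_{i};\rdv{Z}_{i})+\eta^{2}L^{2},
\end{align*}
and $v_{i}$ depends only on $\rdv{Z}_{1},\ldots,\rdv{Z}_{i-1}$. Summing, taking expectations and using convexity gives $\exx f(\bar{v};\rdv{Z})\leq 2L/\sqrt{k}$.

Given the first $k$ data points, $\rdv{X}_{s}:=\ell((1-s)w_{0}+s\bar{v};\rdv{Z})$ is a ramp with $2L$-Lipschitz paths. By Definition \ref{defn:price} and (\ref{eqn:hull}),
\begin{align*}
\min_{s}\crit(\rdv{X}_{s})\leq G+\hull(\rdv{X}_{1})\leq G+\crit_{\mu}(w^{\ast})+\omega\bigl(\exx_{\mu}f(\bar{v};\rdv{Z})\bigr).
\end{align*}
Rounding $s$ to the grid costs at most $\omega(2L/k)$. There are at most $k2^{k}\leq e^{2k}$ candidates, so selection costs at most $2\omega(3n^{-1/4})$. Since $2L/k\leq 2L/\sqrt{k}\leq 3Ln^{-1/4}$, concavity of $\omega$ gives (i).

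For (iii), apply Lemma \ref{lem:select} with all $n$ data points to an $r$-net of $\WW$ of size at most $(1+4/r)^{d}$. As $d/n\to 0$, the limit superior of the excess is at most $\omega(Lr)$. Now let $r\to 0$.
\end{proof}

\subsection{Lower bounds for all learners}\label{sec:pf_lower}

Let $m:=d-1$, and let $V$ be a maximal subset of $\{\pm m^{-1/2}\}^{m}$ whose distinct elements have inner product at most $1/8$. By Hoeffding's inequality, each element excludes a fraction at most $e^{-m/128}$ of the cube. Hence $\abs{V}\geq e^{m/128}$. For $\Abs{u}\leq 1$ and $A\subseteq V$, put
\begin{align*}
h_{v}(u):=(4\ip{u}{v}-3)_{+}^{2}, \qquad h_{A}(u):=\sum_{v\in A}h_{v}(u).
\end{align*}
Distinct $v,v^{\prime}\in V$ have $\Abs{v+v^{\prime}}\leq 3/2$, so at most one $h_{v}(u)$ is non-zero. We call that $v$ \emph{active} at $u$. It follows that on the unit ball $h_{A}$ is convex, $8$-Lipschitz and $32$-smooth, with $0\leq h_{A}(u)\leq\Abs{u}$. Also $h_{v}(v)=1$. Both constructions below use the domain
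\begin{align*}
\WW:=\{(s,u)\in\RR\times\RR^{m}:\Abs{u}\leq s\leq 1\},
\end{align*}
which has diameter $2$.

\begin{lem}[Hiding a codeword]\label{lem:hide}
Draw $v^{\ast}$ uniformly from $V$. Given $v^{\ast}$, let $\rdv{A}_{1},\ldots,\rdv{A}_{n}$ be independent random sets, each containing $v^{\ast}$ and containing every other element of $V$ independently with probability $p$. Any guess based on these sets and on independent randomness equals $v^{\ast}$ with probability at most $p^{-n}/\abs{V}$.
\end{lem}
\begin{proof}
Let $\prr_{0}$ be the law under which all elements are included independently with probability $p$. Given $v^{\ast}=v$, the sets have density at most $p^{-n}$ with respect to $\prr_{0}$. The success probability is thus at most $\abs{V}^{-1}p^{-n}\sum_{v}\prr_{0}\{\text{the guess is }v\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}(ii)]
We may assume $g>0$. Choose a ramp, with $\rdv{X}_{0}=a$ in the anchored case, such that
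\begin{align*}
g^{\prime}:=\min_{s}\crit(\rdv{X}_{s})-\hull(\rdv{X}_{1})>g.
\end{align*}
Replace each path by its Bernstein polynomial of degree $k$. This preserves convexity, the range $[0,1]$ and both endpoint values. The approximation is uniform over paths, since they share a Lipschitz constant. For large $k$ we therefore still have $g^{\prime}>g$, and the first two derivatives of all paths are bounded by $2k^{2}$.

After enlarging the probability space, take $\rdv{Y}\geq\rdv{X}_{1}$ with values in $[0,1]$ and $\crit(\rdv{Y})=\hull(\rdv{X}_{1})$. A data point consists of the path, the value $\rdv{Y}$, and an independent set $\rdv{A}$ drawn as in Lemma \ref{lem:hide} with $p:=e^{-m/(256n)}$. Define
\begin{align*}
\ell((s,u);\rdv{Z}):=\rdv{X}_{s}+(\rdv{Y}-\rdv{X}_{1})h_{\rdv{A}}(u).
\end{align*}
This loss is convex, and its Lipschitz and smoothness constants depend only on $k$. It satisfies $0\leq\ell\leq(1-s)\rdv{X}_{0}+s\rdv{X}_{1}+s(\rdv{Y}-\rdv{X}_{1})\leq 1$. At $(0,0)$ it equals $\rdv{X}_{0}$, which provides the anchor. At $(1,v^{\ast})$ it equals $\rdv{Y}$, so $\min_{w}\crit_{\mu}(w)\leq\hull(\rdv{X}_{1})$.

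Let a learner output $(s,u)$. By Lemma \ref{lem:hide}, $v^{\ast}$ is active at $u$ with probability at most $e^{-m/256}\leq p$. If it is not active, the test loss differs from $\rdv{X}_{s}$ with probability at most $p$, and the excess is at least $g^{\prime}-\omega(p)$. The excess is never negative. Its expectation, averaged over $v^{\ast}$, is therefore at least $(1-p)(g^{\prime}-\omega(p))$. This exceeds $g$ once $d/n$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
The family is indexed by $v^{\ast}\in V$. Let $\rdv{Z}=(\rdv{A},\rdv{B})$, where $\rdv{A}$ is drawn as in Lemma \ref{lem:hide} with $p=1/2$, and $\rdv{B}$ is an independent fair bit. With $f(s):=1-s+s(\theta-c)$, define
\begin{align*}
\ell((s,u);\rdv{Z}):=f(s)+c(1-\rdv{B})h_{\rdv{A}}(u)+c\rdv{B}\bigl(s+3h_{V\setminus\rdv{A}}(u)\bigr).
\end{align*}
The loss is convex, with absolute Lipschitz and smoothness constants. It lies between $0$ and $1-s+s(\theta+3c)\leq 1$, and equals $1$ at $(0,0)$. At $(1,v^{\ast})$ it equals $\theta$ almost surely, which proves (i). For every $v^{\ast}$, the risk at $(s,0)$ is $1-s+s(\theta-c/2)$. This equals $\theta$ for some fixed $s$, which proves (ii).

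Draw $v^{\ast}$ uniformly and let a learner output $(s,u)$. The probability that $v^{\ast}$ is active at $u$ is at most $2^{n}e^{-m/128}\leq e^{-n/8}$. The probability that fewer than $n/4$ training points have $\rdv{B}=0$ is also at most $e^{-n/8}$. Suppose neither event occurs, and put $h:=h_{V}(u)$. Then
\begin{align*}
\risk_{\mu}(\widehat{w})=f(s)+c(h+s/2).
\end{align*}
Training losses with $\rdv{B}=0$ are at most $f(s)+ch$, so $\theta\leq f(s)+ch+4\rdv{D}_{n}$. Since $\rdv{R}_{n}\leq\theta+\rdv{D}_{n}$, we obtain $\Delta_{n}\geq cs/2-5\rdv{D}_{n}$. This suffices if $s\geq 1/2$. If $s<1/2$, every loss is at least $(1+\theta-c)/2\geq\theta+c$. Then $\rdv{D}_{n}\geq c$, and so $\Delta_{n}\geq c-6\rdv{D}_{n}$. The probability bound holds on average over $v^{\ast}$, and hence for some $v^{\ast}$.
\end{proof}

\subsection{Classification and its consequences}

The key observation is that a decreasing path becomes convex after a small perturbation and a change of speed.

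\begin{lem}[Decreasing paths]\label{lem:path}
Let $a=\rdv{Y}_{0}\geq\rdv{Y}_{1}\geq\cdots\geq\rdv{Y}_{k}\geq 0$ be random variables. Then
\begin{align*}
\Gamma_{a}(\crit)\geq\min_{1\leq i\leq k}\ \min_{0\leq u\leq 1}\crit\bigl((1-u)\rdv{Y}_{i-1}+u\rdv{Y}_{i}\bigr)-\hull(\rdv{Y}_{k}).
\end{align*}
\end{lem}
\begin{proof}
For $0<\eta<1$, put $\rdv{Y}_{i}^{\prime}:=(1-\eta)\rdv{Y}_{i}+\eta a(1-i/k)$. Then $\rdv{Y}_{0}^{\prime}=a$ and $\abs{\rdv{Y}_{i}^{\prime}-\rdv{Y}_{i}}\leq\eta$, and every decrement $\rdv{Y}_{i-1}^{\prime}-\rdv{Y}_{i}^{\prime}$ lies in $[\eta a/k,1]$. Divide $[0,1]$ into $k$ intervals, each $k/(\eta a)$ times as long as the one before. On the $i$th interval, interpolate linearly from $\rdv{Y}_{i-1}^{\prime}$ to $\rdv{Y}_{i}^{\prime}$. The slopes are bounded, negative and non-increasing in magnitude, so this is a ramp. It gives the claimed bound up to $2\omega(\eta)$. Let $\eta\to 0$.
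\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
By Theorem \ref{thm:price}, learnability is equivalent to a price of zero. Part (i) follows because $\crit=\hull$ exactly when $\crit$ is monotone.

For (ii), write $O:=\{\crit>\hull\}$, and first suppose $\hull$ is locally constant on $O$. Take a ramp with $\rdv{X}_{0}=1$. The continuous functions $s\mapsto\crit(\rdv{X}_{s})$ and $s\mapsto\hull(\rdv{X}_{s})$ agree at $s=0$. Let $s^{\ast}$ be the last point at which they agree. On $(s^{\ast},1]$ the distribution of $\rdv{X}_{s}$ lies in $O$, so $\hull(\rdv{X}_{s})$ is constant there. By continuity, $\hull(\rdv{X}_{1})=\hull(\rdv{X}_{s^{\ast}})=\crit(\rdv{X}_{s^{\ast}})$. Hence $\Gamma_{1}(\crit)=0$.

Conversely, suppose $\hull$ is not constant on any neighborhood of some $P\in O$. Choose $r>0$ with $2\omega(r)<\crit(P)-\hull(P)$. Then choose $P^{\prime}$ with $W_{1}(P,P^{\prime})\leq r$ and $\hull(P^{\prime})\neq\hull(P)$. Let $\rdv{Y}_{0}:=1$, and let $\rdv{Y}_{1}$ and $\rdv{Y}_{2}$ be the pointwise maximum and minimum of the quantile functions of $P$ and $P^{\prime}$. Since $\hull$ is monotone, $\hull(\rdv{Y}_{1})>\hull(\rdv{Y}_{2})$.

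On the segment from $\rdv{Y}_{0}$ to $\rdv{Y}_{1}$ we have $\crit\geq\hull\geq\hull(\rdv{Y}_{1})$. The segment from $\rdv{Y}_{1}$ to $\rdv{Y}_{2}$ stays within distance $r$ of $P$, so on it
\begin{align*}
\crit\geq\crit(P)-\omega(r)>\hull(P)+\omega(r)\geq\hull(\rdv{Y}_{1}).
\end{align*}
Lemma \ref{lem:path} now gives $\Gamma_{1}(\crit)\geq\hull(\rdv{Y}_{1})-\hull(\rdv{Y}_{2})>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:prices}]
The hull of $\crit_{\textup{F}}$ is $(\exx\rdv{X}-\theta)_{+}$. A ramp starting at $a$ either has mean $\theta$ at some point, or ends with mean above $\theta$, where the criterion equals its hull. Hence $\Gamma_{a}(\crit_{\textup{F}})=0$. Since $\crit_{\textup{F}}\leq\crit_{b}\leq\crit_{\textup{F}}+1/(2\sqrt{b})$, we also get $\Gamma_{a}(\crit_{b})\leq 1/(2\sqrt{b})$.

The criterion $\crit_{\textup{S}}$ exceeds its hull by $\exx\rho((\theta-\rdv{X})_{+})\leq\rho(\theta)$. Its hull is non-negative, and its value at $s=0$ is $\rho(a-\theta)$. This gives the upper bound on $\Gamma_{a}(\crit_{\textup{S}})$.

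For the lower bounds, let $\rdv{U}$ be uniform on $(0,1)$ and apply Lemma \ref{lem:path} with $\rdv{Y}_{i}:=a\mathbf{1}\{\rdv{U}>i/k\}$. Each point on the $i$th segment is within $W_{1}$ distance $1/k$ of $\rdv{Y}_{i}$. For both $\crit_{\textup{S}}$ and $\crit_{b}$, the hull is zero at $\rdv{Y}_{k}=0$. Letting $k\to\infty$ gives
\begin{align*}
\Gamma_{a}(\crit)\geq\min_{0\leq p\leq 1}\crit(a\rdv{B}_{p}), \qquad \rdv{B}_{p}\sim\text{Bernoulli}(p).
\end{align*}
For $\crit_{\textup{S}}$, the right-hand side is $\min\{\rho(\theta),\rho(a-\theta)\}$.

For $\crit_{b}$, put $\delta:=\min\{\theta,a-\theta\}/2$. If $\abs{ap-\theta}\geq\delta$, Jensen's inequality gives $\crit_{b}(a\rdv{B}_{p})\geq\delta$. Otherwise $\nu:=2p(1-p)\geq 2\delta^{2}$. Let $\rdv{D}$ be the difference of two independent batch means. Then $\exx\rdv{D}^{2}=a^{2}\nu/b$ and $\exx\rdv{D}^{4}\leq 4a^{4}/b^{2}$. The triangle and H\"older inequalities give
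\begin{align*}
\crit_{b}(a\rdv{B}_{p})\geq\frac{\exx\abs{\rdv{D}}}{2}\geq\frac{(\exx\rdv{D}^{2})^{3/2}}{2(\exx\rdv{D}^{4})^{1/2}}\geq\frac{a\nu^{3/2}}{4\sqrt{b}},
\end{align*}
which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:maximal}]
Suppose $\rdv{X}$ has mean $\theta$ and is not a minimizer. Along the two segments from $1$ to $\rdv{X}$ to $0$, the mean strictly decreases, so it equals $\theta$ only at $\rdv{X}$. This compact path thus contains no minimizer. Since $\hull(0)=\min_{\PP}\crit$, Lemma \ref{lem:path} gives $\Gamma_{1}(\crit)>0$. By Theorem \ref{thm:price}, this contradicts learnability from level $1$.
\end{proof}

\subsection{Upper bounds for the training dynamics}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $(v_{t})$ be the iterates of either gradient descent on $\rdv{R}_{n}$ or SoftAD. Let $(\bar{v}_{t})$ be the deterministic iterates obtained by replacing the sample average in the update by an expectation. In both cases the per-point update direction has norm at most $L$, since $\abs{\phi}\leq 1$. Thus $\Abs{\bar{v}_{t+1}-\bar{v}_{t}}\leq\alpha L$. Bounding each increment of $\Delta_{n}(\bar{v}_{t})$ by its standard deviation,
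\begin{align*}
\exx\max_{t\leq T}\abs{\Delta_{n}(\bar{v}_{t})}\leq(1+L^{2}\alpha T)/\sqrt{n}.
\end{align*}

The empirical update map is $q$-Lipschitz. For gradient descent $q=1$, by convexity and $\alpha\leq 2/L$. For SoftAD $q=1+\alpha(L^{2}+L)$, since $\abs{\phi}\leq 1$ and $\abs{\phi^{\prime}}\leq 1$. At the fixed point $\bar{v}_{t}$, the empirical and population updates differ by a vector whose norm $\rdv{E}_{t}$ has expectation at most $\alpha L/\sqrt{n}$. From $\Abs{v_{t+1}-\bar{v}_{t+1}}\leq q\Abs{v_{t}-\bar{v}_{t}}+\rdv{E}_{t}$ we get $\exx\max_{t\leq T}\Abs{v_{t}-\bar{v}_{t}}\leq q^{T}\alpha LT/\sqrt{n}$. Since $\Delta_{n}$ is $2L$-Lipschitz,
\begin{align}\label{eqn:coupling}
\exx\max_{t\leq T}\abs{\Delta_{n}(v_{t})}\leq(1+3L^{2}\alpha Tq^{T})/\sqrt{n}.
\end{align}
This proves (\ref{eqn:upper_softad}).

Now let $(w_{t})$ be the Flooding iterates, and assume $\rdv{R}_{n}(0)\geq\theta$. They agree with gradient descent up to the first time $\tau$ at which $\rdv{R}_{n}(w_{\tau})\leq\theta$. If $\tau=\infty$, or if $\rdv{R}_{n}(w_{\tau})=\theta$ so that the iterates stop, then (\ref{eqn:coupling}) is all we need.

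Otherwise $\tau\geq 1$. Put $\kappa:=\alpha L\leq 1/10$ and $g_{t}:=\nabla\rdv{R}_{n}(w_{t})$. We have $g_{\tau-1}\neq 0$ and $\Abs{g_{t+1}-g_{t}}\leq\kappa\Abs{g_{t}}$, so $g_{t}\neq 0$ for all $t\geq\tau-1$. For these $t$, define $h_{t}:=(\rdv{R}_{n}(w_{t})-\theta)/(\alpha\Abs{g_{t}}^{2})$. By smoothness,
\begin{align*}
h_{t+1}=(h_{t}-\sign(h_{t})+e_{t})\frac{\Abs{g_{t}}^{2}}{\Abs{g_{t+1}}^{2}}, \qquad \abs{e_{t}}\leq\frac{\kappa}{2}, \qquad \left|\frac{\Abs{g_{t}}^{2}}{\Abs{g_{t+1}}^{2}}-1\right|\leq\frac{5\kappa}{2}.
\end{align*}
Since $h_{\tau-1}>0>h_{\tau}$, we have $h_{\tau-1}\leq 1+\kappa/2$. Whenever $\abs{h_{t}}\leq 2$, we have $\abs{h_{t}-\sign(h_{t})}\leq 1$, and hence $\abs{h_{t+1}-h_{t}+\sign(h_{t})}\leq 4\kappa$ and $\abs{h_{t+1}}\leq 2$. By induction, these bounds hold for all $t\geq\tau-1$.

The corrected points $p_{t}:=w_{t}-\alpha h_{t}g_{t}$ then satisfy
\begin{align*}
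\Abs{p_{t+1}-p_{t}}=\alpha\Abs{(h_{t+1}-h_{t}+\sign(h_{t}))g_{t}+h_{t+1}(g_{t+1}-g_{t})}\leq 6\alpha^{2}L^{2}.
\end{align*}
Thus $\Abs{w_{t}-w_{\tau}}\leq 4\alpha L+6\alpha^{2}L^{2}T$ for $\tau\leq t\leq T$. Multiplying by $2L$ and adding (\ref{eqn:coupling}) with $q=1$ gives (\ref{eqn:upper_flood}).
\end{proof}

\subsection{The phase-doubling construction}

This section proves Theorem \ref{thm:fast}. We regard $\CC^{m}$ as $\RR^{2m}$, with the real inner product.

\paragraph{One stage.}
On $\CC^{2}$, define
\begin{align*}
G(x,x^{\prime}):=\frac{\operatorname{Re}(x^{2}\,\overline{x^{\prime}})}{\sqrt{\abs{x}^{2}+\abs{x^{\prime}}^{2}}}, \qquad G(0,0):=0.
\end{align*}
This function is positively homogeneous of degree $2$ and infinitely differentiable away from the origin. Its Hessian is therefore bounded there, so $G$ is $\beta$-smooth for an absolute constant $\beta$, with $\nabla G(0,0)=0$.

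The function $G$ is invariant under joint conjugation and under $(x,x^{\prime})\mapsto(e^{\ii\vartheta}x,e^{2\ii\vartheta}x^{\prime})$. For $p,q\geq 0$ it follows that
\begin{align}\label{eqn:stage}
\nabla G(pe^{\ii\vartheta},qe^{2\ii\vartheta})=\bigl(G_{1}(p,q)e^{\ii\vartheta},\,G_{2}(p,q)e^{2\ii\vartheta}\bigr),
\end{align}
where
\begin{align*}
G_{1}(p,q)=\frac{pq(p^{2}+2q^{2})}{(p^{2}+q^{2})^{3/2}}, \qquad G_{2}(p,q)=\frac{p^{4}}{(p^{2}+q^{2})^{3/2}}.
\end{align*}
Both functions are non-negative, homogeneous of degree $1$, and zero at the origin. Considering the cases $q\leq p$ and $q>p$ shows that
\begin{align}\label{eqn:push}
q+G_{2}(p,q)\geq p/3.
\end{align}
Fix the absolute constants $\lambda:=2\beta+3$, $\Lambda:=6\lambda$ and $\varepsilon:=1/(100\sqrt{\Lambda})$.

\paragraph{A code indexed by samples.}
Put
\begin{align*}
N:=100n^{2}, \quad m_{1}:=\lceil 12N/\varepsilon^{2}\rceil, \quad m:=m_{1}+N, \quad \Omega:=2n/\varepsilon, \quad K:=\lceil\log_{2}(40n^{2}/\varepsilon^{2})\rceil,
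\end{align*}
and $\eta:=2^{-K}\Omega\leq\varepsilon/(20n)$. Let $\mathcal{S}$ be the family of non-empty subsets of $\{1,\ldots,N\}$ with at most $n$ elements. For a matrix $A\in[-1,1]^{m_{1}\times N}$ and $S\in\mathcal{S}$, let $A_{j}(S)$ be the average of $A_{jz}$ over $z\in S$. Let $v_{S}\in\CC^{m}$ be the unit vector with coordinates $m_{1}^{-1/2}e^{\ii\Omega A_{j}(S)}$ for $j\leq m_{1}$, and zero coordinates otherwise. We choose $A$ so that
\begin{align}\label{eqn:code}
\ip{v_{S}}{v_{S^{\prime}}}\leq\varepsilon \quad\text{for all distinct } S,S^{\prime}\in\mathcal{S}.
\end{align}
To see that this is possible, draw the entries of $A$ independently and uniformly. The inner product is an average of the $m_{1}$ independent variables $\cos(\Omega(A_{j}(S)-A_{j}(S^{\prime})))$. An element lying in exactly one of the two sets contributes an entry with coefficient at least $\Omega/n$ in magnitude. The characteristic function of an entry is $\sin(u)/u$, so each cosine has mean at most $n/\Omega=\varepsilon/2$. By Hoeffding's inequality and a union bound, (\ref{eqn:code}) fails with probability at most $4^{N}e^{-m_{1}\varepsilon^{2}/8}<1$.

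\paragraph{Seeds.}
The matrix $A^{\top}A/m_{1}$ has trace at most $N$. Stack $A/\sqrt{m_{1}}$ on top of $(NI-A^{\top}A/m_{1})^{1/2}$, and call the columns $o_{1},\ldots,o_{N}\in\RR^{m}$. They are orthogonal, each of norm $\sqrt{N}$. Let $u\in\RR^{m}$ have its first $m_{1}$ coordinates equal to $m_{1}^{-1/2}$ and the rest zero. Put
\begin{align*}
\xi_{z}:=u+\ii\eta o_{z}, \qquad \zeta_{S}:=\frac{1}{\abs{S}}\sum_{z\in S}\xi_{z}.
\end{align*}
These vectors have norms in $[1,1+\varepsilon]$. By orthogonality,
\begin{align}\label{eqn:equal}
\ip{\zeta_{S}}{\xi_{z}}=1+\eta^{2}N/\abs{S}=\Abs{\zeta_{S}}^{2} \quad\text{for every } z\in S.
\end{align}
Let $\zeta_{S}^{[k]}$ be obtained from $\zeta_{S}$ by multiplying the argument of each coordinate by $2^{k}$ and keeping its modulus. The vector of moduli of $\zeta_{S}$ is within $\eta\sqrt{N}$ of $u$. For $j\leq m_{1}$, its $j$th argument is $\arctan(\eta A_{j}(S))$. Using $\abs{\arctan x-x}\leq\abs{x}^{3}/3$, we get
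\begin{align}\label{eqn:close}
\Abs{\zeta_{S}^{[K]}-v_{S}}\leq\eta\sqrt{N}+\Omega\eta^{2}/3\leq\varepsilon.
\end{align}

\paragraph{The loss.}
The parameter is $w=(x,y)$, where $x=(x_{0},\ldots,x_{K})$ and each of $x_{0},\ldots,x_{K},y$ lies in $\CC^{m}$. Its real dimension is $2m(K+2)=O(n^{2}\log n)$. Define
\begin{align*}
Q(w):=\frac{\lambda}{2}\Abs{x}^{2}+\frac{\Lambda}{2}\Abs{y}^{2}+\sum_{k=0}^{K-1}\sum_{j=1}^{m}G(x_{k,j},x_{k+1,j})+\ip{x_{K}}{y}.
\end{align*}
The terms with even $k$ involve disjoint variables, as do those with odd $k$, so the double sum is $2\beta$-smooth. Thus $Q$ is $2$-strongly convex, $2\Lambda$-smooth and homogeneous of degree $2$, and
\begin{align}\label{eqn:Qbounds}
\Abs{w}^{2}\leq Q(w)\leq\Lambda\Abs{w}^{2}, \qquad \Abs{\nabla_{x}Q(w)}\leq 2\lambda\Abs{x}+\Abs{y}.
\end{align}
Let $H(q):=q$ for $0\leq q\leq 4$, and $H(q):=4\sqrt{q}-4$ for $q>4$. Let $E_{z}$ be the convex hull of $0$ and the points $\zeta_{S}^{[K]}$ with $z\in S\in\mathcal{S}$. Set
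\begin{align*}
c:=\min\{\theta,1-\theta\}/4, \qquad \tau^{\ast}:=4(K+2), \qquad \sigma:=\varepsilon^{2}e^{-4\lambda\tau^{\ast}}/2.
\end{align*}
With probability $1/2$, a data point is \emph{hard} and has the constant loss $\theta+4c$. Otherwise it is an \emph{easy} point $z$, uniform on $\{1,\ldots,N\}$, with loss
\begin{align}\label{eqn:easy}
\ell(w;z):=\theta-c+c\Bigl[H(Q(w))+\sigma\ip{x_{0}}{\xi_{z}}+H\bigl(\dist(y,E_{z})^{2}\bigr)\Bigr].
\end{align}

We check that this loss is regular. The function $\sqrt{Q}$ is the gauge of the convex set $\{Q\leq 1\}$, so it is convex. So is $\dist(\cdot,E_{z})$. Since $r\mapsto H(r^{2})$ is convex and increasing on $[0,\infty)$, the loss is convex.

Let $F$ denote either $Q$ or $\dist(\cdot,E_{z})^{2}$. Then $F$ is $2\Lambda$-smooth and $\Abs{\nabla F}\leq 2\Lambda\sqrt{F}$. Hence $\nabla(H\circ F)=\min\{1,2/\sqrt{F}\}\nabla F$ is bounded and Lipschitz, with absolute constants.

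Finally, the bracket in (\ref{eqn:easy}) is zero at $w=0$, and it is always at least $H(\Abs{w}^{2})-2\sigma\Abs{w}\geq-1$. Easy losses are thus at least $\theta-2c>0$. The loss is therefore $L$-regular for an absolute constant $L$, which we take to be at least $2\Lambda^{2}$.

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Let $S$ be the set of easy training points. We work on the event that no easy point is repeated and $\bigl|\abs{S}/n-1/2\bigr|\leq\varepsilon^{2}$. Its complement has probability at most $n^{2}/(2N)+2e^{-2n\varepsilon^{4}}$, which is at most $0.01$ for $n\geq n_{0}$. On this event $\rdv{R}_{n}(w)-\theta\geq c(4-6\abs{S}/n)>0$ for every $w$, which proves (i).

For (ii), fix $\alpha\leq 1/(10L)\leq 1/(20\Lambda^{2})$. Write $\zeta:=\zeta_{S}$ and $f(w):=Q(w)+\sigma\ip{x_{0}}{\zeta}$.

\medskip\noindent\emph{Step 1: the form of the iterates.}
We claim that every iterate satisfies $0\leq f(w)<1$ and has the form
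\begin{align}\label{eqn:form}
x_{k}=r_{k}\zeta^{[k]} \quad (0\leq k\leq K), \qquad y=r_{K+1}\zeta^{[K]}, \qquad r_{0},\ldots,r_{K+1}\geq 0.
\end{align}
This is true at $w_{0}=0$. Suppose it is true at $w_{t}$. Then $Q(w_{t})<1$, so $\Abs{w_{t}}<1$ and $r_{K+1}<1$. For $z\in S$ we thus have $y\in E_{z}$, so the last term in (\ref{eqn:easy}) and its gradient vanish. By (\ref{eqn:equal}), all easy training losses equal $\theta-c(1-f(w_{t}))$. Hard points have zero gradient. The update (\ref{eqn:softad}) is therefore
\begin{align*}
w_{t+1}=w_{t}+\gamma_{t}\nabla f(w_{t}), \qquad \gamma_{t}:=\alpha c\,\frac{\abs{S}}{n}\,\phi\bigl(c(1-f(w_{t}))\bigr).
\end{align*}
Since $x/\sqrt{2}\leq\phi(x)\leq x$ on $[0,1]$ and $\abs{S}/n\geq 1/3$,
\begin{align}\label{eqn:gamma}
\alpha c^{2}(1-f(w_{t}))/5\leq\gamma_{t}\leq\alpha(1-f(w_{t})).
\end{align}
By (\ref{eqn:stage}) and the homogeneity of $G_{1}$ and $G_{2}$, the gradient $\nabla f(w_{t})$ again has the form (\ref{eqn:form}), with non-negative coefficients. So $w_{t+1}$ has this form too, and no $r_{k}$ decreases.

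By convexity, $f(w_{t+1})\geq f(w_{t})$. By smoothness, $\gamma_{t}\Lambda\leq 1$ and $\Abs{\nabla f(w_{t})}\leq 3\Lambda$,
\begin{align*}
f(w_{t+1})\leq f(w_{t})+18\Lambda^{2}\gamma_{t}\leq f(w_{t})+0.9(1-f(w_{t}))<1.
\end{align*}
This proves the claim.

\medskip\noindent\emph{Step 2: the signal reaches the last block.}
Mark values at time $t+1$ with a plus sign, and put $r_{-1}:=\sigma$. Reading off the coefficients of $\nabla f$ and using (\ref{eqn:push}), we have
\begin{align}\label{eqn:recursion}
r_{k}^{+}\geq r_{k}+\gamma_{t}r_{k-1}/3 \quad (0\leq k\leq K+1), \qquad r_{K+1}^{+}\geq(1+\Lambda\gamma_{t})r_{K+1}.
\end{align}
Let $\tau_{t}:=\sum_{j<t}\gamma_{j}$. Once $r_{k-1}\geq\sigma$, the first inequality shows that $\tau_{t}$ grows by less than $3$ while $r_{k}<\sigma$. The step that brings $r_{k}$ to $\sigma$ adds at most $1$. Let $t^{\ast}\leq\infty$ be the first time at which $r_{K+1}\geq\sigma$. Summing over the $K+2$ stages gives $\tau_{t}\leq\tau^{\ast}$ for all $t\leq t^{\ast}$.

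For $t>t^{\ast}$, the second inequality in (\ref{eqn:recursion}) and $r_{K+1}<1$ give
\begin{align}\label{eqn:product}
\prod_{t^{\ast}\leq j<t}(1+\Lambda\gamma_{j})\leq 1/\sigma.
\end{align}
Since $1+x\geq e^{x/2}$ on $[0,1]$, it follows that for every $t$,
\begin{align*}
\tau_{t}\leq\tau^{\ast}+(2/\Lambda)\log(1/\sigma)\leq K_{0}\log n,
\end{align*}
where $K_{0}$ is an absolute constant. If $f(w_{t})<1/2$, then the same holds at all earlier times, and (\ref{eqn:gamma}) gives $\tau_{t}\geq\alpha tc^{2}/10$. Hence
\begin{align}\label{eqn:half}
f(w_{t})\geq 1/2 \quad\text{whenever}\quad \alpha t\geq K_{\theta}\log n, \qquad K_{\theta}:=11K_{0}/c^{2}.
\end{align}

\medskip\noindent\emph{Step 3: the last block has constant size.}
Let $U_{t}$ be the value of $\Abs{x}-\Abs{y}+2\sigma$ at time $t$. By (\ref{eqn:Qbounds}), (\ref{eqn:recursion}) and $\Lambda-1\geq 2\lambda$,
\begin{align*}
U_{t+1}\leq U_{t}+\gamma_{t}\bigl(2\lambda\Abs{x}+\Abs{y}+2\sigma-\Lambda\Abs{y}\bigr)\leq(1+2\lambda\gamma_{t})U_{t}.
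\end{align*}
The factors before time $t^{\ast}$ have product at most $e^{2\lambda\tau^{\ast}}$. Since $(1+2\lambda\gamma_{j})^{2}\leq 1+\Lambda\gamma_{j}$, the later factors have product at most $\sigma^{-1/2}$, by (\ref{eqn:product}). As $U_{0}=2\sigma$, we obtain $U_{t}\leq 2\sqrt{\sigma}e^{2\lambda\tau^{\ast}}\leq 2\varepsilon$ for all $t$.

Now let $t$ be as in (\ref{eqn:half}). Then $Q(w_{t})\geq 1/2-2\sigma\geq 1/4$, so
\begin{align*}
50\varepsilon=\frac{1}{2\sqrt{\Lambda}}\leq\Abs{w_{t}}\leq\Abs{x}+\Abs{y}\leq 2\Abs{y}+2\varepsilon.
\end{align*}
Therefore $r_{K+1}\geq 24\varepsilon/(1+\varepsilon)$.

\medskip\noindent\emph{Step 4: the gap.}
By (\ref{eqn:close}), $\ip{y}{v_{S}}\geq r_{K+1}(1-\varepsilon)\geq 22\varepsilon$. Take an easy point $z\notin S$. The non-zero points generating $E_{z}$ come from sets different from $S$. By (\ref{eqn:code}) and (\ref{eqn:close}), every point of $E_{z}$ thus has inner product at most $2\varepsilon$ with $v_{S}$. Hence $\dist(y,E_{z})\geq 20\varepsilon$.

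The last term of (\ref{eqn:easy}) therefore contributes nothing to $\rdv{R}_{n}$, and at least $(c/2)(1-n/N)400\varepsilon^{2}\geq 198c\varepsilon^{2}$ to $\risk_{\mu}$. The linear term changes the gap by at most $4c\sigma\leq 2c\varepsilon^{2}$. What remains of the loss takes one value on hard points and one on easy points, and these values differ by at most $5c$. It changes the gap by at most $5c\varepsilon^{2}$. Altogether,
\begin{align*}
\Delta_{n}(w_{t})\geq 191c\varepsilon^{2}=:c_{\theta},
\end{align*}
which proves (ii).
\end{proof}

\end{document}
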